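\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\CC}{\mathscr{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the Critical Killing Level and the Quasi-Stationary Distribution\\ of Random Affine Recursions on the Positive Half-Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a positive random affine recursion, or its continuous-time version, the generalized Ornstein--Uhlenbeck process, killed on falling below a level $A>0$. The logarithm of the multiplier is assumed to be nonlattice and to satisfy a Cram\'er-type condition. The additive term is assumed to be nonnegative and nontrivial, with a finite moment of matching order. No density is required. We prove that the law conditioned on survival converges to a quasi-stationary distribution for every $A$, and that there is exactly one critical level $A^{*}\in(0,+\infty)$: the survival probability is asymptotic to a multiple of $t^{-\theta}e^{-\lambda_A t}$, where $\theta=0$, $1/2$ or $3/2$ according as $A<A^{*}$, $A=A^{*}$ or $A>A^{*}$. The rate $\lambda_A$ is continuous in $A$ and constant from $A^{*}$ on. In discrete time we also give first-passage formulae for $A^{*}$, $\lambda_A$ and the limit law. The three regimes come from a general theorem on stochastically monotone chains that approach a random walk at infinity.
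\end{abstract}

\section{Introduction and problem formulation}
\label{sec:intro}

The processes studied in this paper are obtained by composing random affine maps of the positive half-line. In discrete time such a process is the recursion
\begin{equation}\label{eq:disc}
X_n=F_n(X_{n-1})\;\;\text{with}\;\;F_n(x)\triangleq M_nx+\zeta_n\;\;\text{and}\;\;X_0=x>0,
\end{equation}
where the pairs $(M_n,\zeta_n)$ are independent and identically distributed, $M_n>0$ and $\zeta_n\ge0$. In continuous time it is the generalized Ornstein--Uhlenbeck process
\begin{equation}\label{eq:cont}
X_t=e^{\xi_t}\Big(x+\int_0^te^{-\xi_{s-}}\,d\eta_s\Big),
\end{equation}
where $(\xi,\eta)$ is a bivariate L\'evy process and $\eta$ is nondecreasing. If we put $\xi_n\triangleq\log(M_1\cdots M_n)$ in the first case, then in both cases $X_t=e^{\xi_t}x+D_t$, where $D_t\ge0$ does not depend on $x$.

These processes describe perpetuities, the volatility in the GARCH(1,1) model, and populations with immigration in a random environment; see, e.g., \cite{Kesten73,BDM,CPY}. In quickest change-point detection, \eqref{eq:disc} with $M_n=\zeta_n$ equal to the likelihood ratio of the $n$th observation is the Shiryaev--Roberts statistic. The case $\xi_t=B_t-t/2$, $\eta_t=t$ of \eqref{eq:cont}, with $B$ a standard Brownian motion, is the Shiryaev martingale $dX_t=dt+X_t\,dB_t$ of \cite{Shiryaev}.

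Fix a level $A>0$, start the process at $x>A$, and kill it at
\begin{equation}\label{eq:SA}
S_A\triangleq\inf\{t\ge0\colon X_t<A\}.
\end{equation}
We seek the exact asymptotics of $\Pr_x(S_A>t)$, together with the quasi-stationary distribution
\begin{equation}\label{eq:QSD}
Q_A(y)\triangleq\lim_{t\to+\infty}\Pr_x(X_t\le y\mid S_A>t),
\end{equation}
whose existence is part of the problem. For the Shiryaev martingale, Polunchenko, Mart\'inez and San Mart\'in \cite{PMS} expressed $Q_A$ in Whittaker functions, answering a question from \cite[Section~7.8.2]{CMS}. They found that the exponential killing rate $\lambda_A$ increases until $A$ reaches $A^{*}\approx1.2659$, and then freezes at $1/8$. The formula for $Q_A$ changes its form at the same point. Their method rests on a Sturm--Liouville equation, which is not available once the process has jumps.

Our aim is to show that this transition occurs in general, and to determine what happens below, at and above the critical level. We assume only that, for some $0<\gamma<p$,
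\begin{gather}
\xi_1\text{ is nonlattice},\qquad \EV[\xi_1e^{\gamma\xi_1}]=0,\qquad \EV[e^{p\xi_1}]<+\infty,\label{eq:A1}\\
0<\EV[D_1^p]<+\infty.\label{eq:A2}
\end{gather}
Nonlattice means not concentrated on any arithmetic progression. Put
\[
\rho_*\triangleq\EV[e^{\gamma\xi_1}]\in(0,1)\;\;\text{and}\;\;\lambda^{*}\triangleq-\log\rho_*.
\]
We prove (Theorem~\ref{thm:main}) that the limit \eqref{eq:QSD} exists for every $A>0$ and does not depend on $x>A$. Moreover, there is a level $A^{*}\in(0,+\infty)$ such that
\begin{equation}\label{eq:three}
\Pr_x(S_A>t)\sim V_A(x)\times
\begin{cases}
e^{-\lambda_At}\;\text{ with }\lambda_A<\lambda^{*},&\text{if $A<A^{*}$;}\\
t^{-1/2}\,e^{-\lambda^{*}t},&\text{if $A=A^{*}$;}\\
t^{-3/2}\,e^{-\lambda^{*}t},&\text{if $A>A^{*}$,}
\end{cases}
\end{equation}
with $0<V_A(x)<+\infty$. For \eqref{eq:disc} we also obtain formulae for $A^{*}$, $\lambda_A$ and $Q_A$ (Theorem~\ref{thm:formulae}). The coefficients may be discrete, so the process need not be irreducible with respect to any measure. The result applies, for instance, to the Shiryaev--Roberts statistic of any two equivalent laws with nonlattice log-likelihood ratio. The rate then freezes at their Chernoff information.

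For one-dimensional diffusions the limit \eqref{eq:QSD} is well understood; see \cite{Mandl,CMS,KS}. Mart\'inez and San Mart\'in \cite{MS} classified killed diffusions by the way the rate depends on the killing level, and the word ``freezing'' is taken from the work of Sabhapandit and Majumdar \cite{SM} on diffusions. Among processes with jumps, random walks go back to Iglehart \cite{Iglehart}, and integer-valued chains with bounded jumps to Kesten \cite{Kesten95}. The criteria of Champagnat and Villemonais \cite{CV} require a Doeblin-type minorization and concern the purely exponential regime. For autoregressive sequences, where the multiplier is constant, purely exponential asymptotics are proved in \cite{HKW} for certain innovations with a density, and in \cite{VW} for innovations $\pm1$ and a multiplier in $(1/2,2/3]$. The series along backward orbits found in \cite{VW} have the same shape as our formulae for $A\le A^{*}$.

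The exponents in \eqref{eq:three} are familiar from pinning models \cite{Giacomin}, which are built on a renewal process. The closest result known to us is due to Li, Vatutin and Zhang \cite[Theorem~1]{LVZ}. For weakly subcritical branching processes in random environment with immigration, stopped at zero, they obtain analogues of the first and third lines of \eqref{eq:three}, and the bound $o(\rho_*^n)$ in the borderline case. See also \cite{Shklyaev} for related integer-valued chains. To our knowledge, \eqref{eq:three} is new in this generality even for coefficients with a smooth density.

The starting point is the shape of the answer in \cite[Theorem~3.2]{PMS}. There $1-Q_A(y)$ is the quotient of the values of one function at $y$ and at $A$, as the Laplace transform of a passage time from $y$ to $A$ would be. This suggests passing to the dual process in the sense of Siegmund \cite{Siegmund,AS}, which regenerates even when $X$ does not. Section~\ref{sec:prelim} sets up the resulting renewal equation. Section~\ref{sec:asym} derives the three regimes for a class of monotone chains, and Section~\ref{sec:critical} returns to affine maps and locates the regimes on the $A$-axis.

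\section{Preliminaries}
\label{sec:prelim}

In this section and the next, $P$ is a sub-Markov kernel on $E\triangleq[0,+\infty)$. In the application the state will be $\log(X/A)$. Let $\CC$ be the cone of bounded, nonnegative, nondecreasing functions on $E$, and let $\CC_1\triangleq\{f\in\CC\colon f\le1\}$. A \emph{half-line} is a set $[y,+\infty)$ or $(y,+\infty)$ with \emph{endpoint} $y\in E$. Every $f\in\CC$ is a mixture of indicators of half-lines, since $f=\int_0^\infty\One_{\{f>t\}}\,dt$. Thus
\[
\|\mu\|\triangleq\sup_{f\in\CC_1}|\mu(f)|
\]
is the Kolmogorov norm of a signed measure $\mu$. The finite positive measures are complete in this norm. We impose three conditions.
\begin{itemize}
\item[(K1)] There are $a\in E$, $\delta\in(0,1]$ and $\psi\in\CC$ with $\psi\ge\delta P1$ such that $Tf\triangleq Pf-f(a)\psi$ belongs to $\CC$ for every $f\in\CC$.
\item[(K2)] For every $x\in E$ there is an $m$ with $P^m(a,[x,+\infty))>0$.
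\item[(K3)] There are a random variable $\xi_1$ satisfying \eqref{eq:A1} and constants $C,\kappa>0$ such that, for each $x\in E$, one can couple $\xi_1$ with a variable $Y$ of law $P(x,\cdot)$ so that
\[
\EV\big|e^{p(Y-x)}-e^{p\xi_1}\big|\le Ce^{-\kappa x}.
\]
Here $Y=-\infty$ with the missing probability $1-P1(x)$.
\end{itemize}
Condition (K1) implies stochastic monotonicity, $P\CC\subset\CC$. Conversely, every monotone kernel satisfies (K1) with $a=0$ and $\psi=P1$, because then $Tf=P(f-f(0))$. Other values of $a$ are needed in continuous time, where a process started at the boundary may be killed at once.

Below, $C$ denotes a constant that may change from line to line, and $(\xi_n)$ is the random walk with step $\xi_1$. We write
\[
b_n\triangleq(n+1)^{-3/2},\qquad c_n\triangleq\rho_*^nb_n,\qquad e_s(x)\triangleq e^{sx},\qquad P_Uf\triangleq P(\One_Uf).
\]
Two elementary facts will be used repeatedly. First, the sum of $b_ib_{n-i}$ over $m\le i\le n-m$ is at most $C(m+1)^{-1/2}b_n$. Second, if $x_n/b_n\to x$ and $y_n/b_n\to y$, then
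\begin{equation}\label{eq:conv}
b_n^{-1}\sum_{i=0}^nx_iy_{n-i}\to x\sum_{j\ge0}y_j+y\sum_{j\ge0}x_j.
\end{equation}

The decomposition in (K1) is Nummelin's splitting \cite{Nummelin}, except that $T$ is a signed kernel which is positive only on $\CC$. Set $u_0\triangleq1$, and for $n\ge1$ set $u_n\triangleq P^{n-1}\psi(a)$ and $r_n\triangleq T^{n-1}\psi(a)\ge0$. Expanding $P^n-T^n$ as a telescoping sum, in either order, gives
\begin{align}
P^nf(a)&=\sum_{k=0}^nT^kf(a)\,u_{n-k},\label{eq:ren1}\\
P^nf(x)&=T^nf(x)+\sum_{i+j+k=n-1}T^i\psi(x)\,u_j\,T^kf(a).\label{eq:ren2}
\end{align}
With $f=\psi$, equation \eqref{eq:ren1} says that $(u_n)$ is the renewal sequence generated by $(r_n)$. In particular, it is supermultiplicative. Also $\delta P^n1(a)\le u_n\le P^n1(a)\le1$, and $r_1>0$ by (K2). Consequently,
\[
\rho\triangleq\lim_{n\to+\infty}\big(P^n1(a)\big)^{1/n}\in(0,1]\;\;\text{exists, and}\;\;\Phi\triangleq\sum_{n\ge1}\rho^{-n}r_n\le1 .
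\]
For $f\in\CC_1$ we have $P^nf(a)\le u_n/\delta$. Take generating functions in \eqref{eq:ren1} and let their argument increase to $1/\rho$. This yields
\begin{equation}\label{eq:h}
h(f)\triangleq\sum_{k\ge0}\rho^{-k}\,T^kf(a)\le1/\delta,\qquad f\in\CC_1.
\end{equation}
Another consequence of \eqref{eq:ren1} is
\begin{equation}\label{eq:key}
f(x)\,P^m(a,[x,+\infty))\le P^mf(a)\le\sum_{k=0}^mT^kf(a),\qquad f\in\CC .
\end{equation}
Applied to $T^nf$, this carries estimates from the point $a$ to any other point. In particular, if $z>a$ and $m$ is given by (K2), then
\begin{equation}\label{eq:Gamma}
\sup_{f\in\CC_1}\sum_{n\ge0}\rho^{-n}\,T^nf(z)\le\Gamma\triangleq\frac{m+1}{\delta\,P^m(a,[z,+\infty))}.
\end{equation}
The following lemma turns this bound on the sum into a bound on each term.

\begin{lemma}\label{lem:dom}
Assume {\rm(K1)} and {\rm(K2)}. Fix $z>a$, and put $g_n\triangleq P_{(z,+\infty)}^n1(z)$ and $t_n\triangleq\rho^{-n}\sup_{f\in\CC_1}T^nf(z)$.
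\begin{itemize}
\item[\rm(i)] If $\limsup g_n^{1/n}<\rho$, then $t_n$ decays geometrically.
\item[\rm(ii)] If $g_{n-1}\le C_0\rho^nb_n$ for all $n\ge1$, then $t_n\le Cb_n$, where $C$ depends only on upper bounds for $C_0$ and $\Gamma$.
\end{itemize}
The same conclusions hold with $T^nf(x)$ in place of $T^nf(z)$, with constants that also depend on $x$ and $P$.
\end{lemma}

\begin{proof}
We realize the dual chain as an evolving set, as in \cite{MP}. Let $\omega_1,\omega_2,\ldots$ be independent and uniform on $(0,1)$. Starting from a half-line $U_0=U$, define
\begin{equation}\label{eq:dual}
U_{n+1}\triangleq\{x\in E\colon T\One_{U_n}(x)>\omega_{n+1}\}.
\end{equation}
This is a Markov chain on the half-lines and the empty set, and $\Pr(x\in U_n)=T^n\One_U(x)$. Let $\tau\triangleq\inf\{n\ge1\colon z\in U_n\}$ and $\phi_n(x)\triangleq\Pr(\tau\ge n,\,x\in U_n)$. On $\{\tau>n\}$ we have $U_n\subset(z,+\infty)$, and $T\le P$ on $\CC$. Hence $\phi_{n+1}\le P_{(z,+\infty)}\phi_n$, and
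\begin{equation}\label{eq:return}
\Pr(\tau=n)=\phi_n(z)\le g_{n-1}\quad\text{for every $U$.}
\end{equation}
It is enough to estimate $T^n\One_U(z)$ for $U$ in the set $\mathscr Z$ of half-lines containing $z$. For other $U$, a decomposition at $\tau$ adds one convolution with \eqref{eq:return}, which preserves both conclusions.

On bounded measurable functions on $\mathscr Z$, with the supremum norm, define the positive operators
\[
R_n\phi(U)\triangleq\rho^{-n}\,\EV[\phi(U_n);\tau=n]\;\;\text{and}\;\;R(s)\triangleq\sum_{n\ge1}s^nR_n .
\]
Then $\|R_n\|\le\rho^{-n}g_{n-1}$, and $\rho^{-n}T^n\One_U(z)$ is the coefficient of $s^n$ in $\sum_{N\ge0}R(s)^N1(U)$. By \eqref{eq:Gamma}, the function $G\triangleq\sum_{N\ge0}R(1)^N1$ lies between $1$ and $\Gamma$. Therefore $R(1)G=G-1\le qG$ with $q\triangleq1-1/\Gamma$, and
\begin{equation}\label{eq:contract}
\|R(1)^N\|\le\Gamma q^N.
\end{equation}

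In case (i), $R(s)$ is norm continuous in a neighborhood of $s=1$. So $\|R(s)^N\|<1$ for some $N$ and some $s>1$. The function $\sum_NR(s)^N1$ is then bounded, and its coefficients, being nonnegative, are $O(s^{-n})$ uniformly on $\mathscr Z$.

In case (ii) we use a device from the theory of Banach algebras due to Brandenburg \cite{Brandenburg}. For a power series $F=\sum s^nF_n$ with operator coefficients, let $|F|_0\triangleq\sup_n\|F_n\|$ and $|F|_*\triangleq\sup_n\|F_n\|/b_n$. Then $|FF'|_*\le C|F|_*|F'|_*$, and
\[
|F^2|_*\le2^{5/2}|F|_*\sum_{n\ge0}\min\{|F|_0,|F|_*b_n\}\le17\,|F|_0^{1/3}|F|_*^{5/3}.
\]
Positivity and \eqref{eq:contract} give $|R^N|_0\le\Gamma q^N$. Hence the numbers $y_k\triangleq\log(q^{-2^k}|R^{2^k}|_*)$ satisfy $y_{k+1}\le\frac53y_k+\log(17\,\Gamma^{1/3})$, so that $y_k\le C(5/3)^k$. As $5/3<2$, it follows that $|R^{2^k}|_*\to0$ at a rate controlled by $C_0$ and $\Gamma$. Thus $|\sum_NR^N|_*$ is bounded in terms of $C_0$ and $\Gamma$, which proves (ii).

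The last assertion follows from \eqref{eq:key} and $T^nf(a)\le T^nf(z)$.
\end{proof}

Two known results complete the preparations. The first concerns renewal sequences. Suppose that $\rho^{-n}r_n\sim r\,n^{-3/2}$ with $r>0$. Then, by \cite[Theorem~B]{Doney} and \cite{CNW} respectively (see also \cite[Appendix~A]{Giacomin}),
\begin{equation}\label{eq:srt}
\rho^{-n}u_n\sim\frac{n^{-1/2}}{2\pi r}\;\;\text{if $\Phi=1$,}\qquad
\rho^{-n}u_n\sim\frac{r\,n^{-3/2}}{(1-\Phi)^2}\;\;\text{if $\Phi<1$.}
\end{equation}

The second concerns random walks. Under the law $\widehat\Pr$ with density $\rho_*^{-n}e^{\gamma\xi_n}$ up to time $n$, the walk $(\xi_n)$ is centered and nonlattice, with finite variance. By \cite[Proposition~2.1 and Corollary~2.4]{ABKV}, for $s>0$ and $x\ge0$,
\[
b_n^{-1}\,\widehat\EV\Big[e^{-s(x+\xi_n)};\ \min_{k\le n}(x+\xi_k)\ge0\Big]\to\mathrm{const}\cdot\mathfrak u(x)\int_0^\infty e^{-sy}\,\mathfrak v(y)\,dy,
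\]
and the left-hand side is at most $C(s)\,\mathfrak u(x)$. Here the constant is positive, $\mathfrak u$ and $\mathfrak v$ are the renewal functions of the descending and ascending ladder heights, and $\mathfrak u(x)/x$ has a finite positive limit at infinity.

Fix $0<\varepsilon<\min\{\gamma,\,p-\gamma,\,\kappa\gamma/(2p)\}$, and put $\alpha\triangleq\gamma+\varepsilon$ and $\beta\triangleq\gamma-\varepsilon$. Let $K_0f(x)\triangleq\EV[f(x+\xi_1);\,x+\xi_1\ge0]$. Undoing the change of measure and applying the continuity theorem for Laplace transforms, we get
\begin{equation}\label{eq:rw}
K_0^ne_\beta\le Cc_ne_\alpha\;\;\text{and}\;\;\big\|c_n^{-1}K_0^n(x,\cdot)-v(x)\mu\big\|\to0,\qquad x\in E.
\end{equation}
Here $v(x)\triangleq e^{\gamma x}\mathfrak u(x)>0$, and $\mu$ is a nonzero finite measure. Weak convergence implies convergence in norm because $\mu$ has no atoms.

\section{The survival probability asymptotics}
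\label{sec:asym}

We now assume (K1)--(K3). The plan is to treat first the chain killed below a very high level, where it can be compared with the random walk, and then to bring the level down to zero by means of Lemma~\ref{lem:dom}.

Let $w$ be a locally Lipschitz function on $\mathbb R$ that vanishes near $-\infty$ and satisfies $|w'|\le e_\alpha$. Then $\alpha|w(y)-w(y')|\le|e^{\alpha y}-e^{\alpha y'}|\le|e^{py}-e^{py'}|^{\alpha/p}$. So (K3) and Jensen's inequality give
\begin{equation}\label{eq:onestep}
\big|Pw(x)-\EV[w(x+\xi_1)]\big|\le Ce^{(\alpha-\kappa\alpha/p)x}\le Ce^{\beta x},\qquad x\in E.
\end{equation}
Condition (K3) also gives $Pe_\alpha\le Ce_\alpha$.

\begin{lemma}\label{lem:high}
There is an $L_0$ such that the following holds for every half-line $U$ with endpoint $L\ge L_0$. One has $P_U^n1(x)\le C(x)c_n$ and $P_U^n1(L+1)\ge c_n/C$. Moreover, there are a nondecreasing function $v_U$ and a finite measure $\mu_U$ such that $\|c_n^{-1}P_U^n(x,\cdot)-v_U(x)\mu_U\|\to0$ for all $x\in E$.
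\end{lemma}

\begin{proof}
Let $Kf(x)\triangleq\EV[f(x+\xi_1);\,x+\xi_1\in U]$. Given a nondecreasing function $F\ge0$ and a number $d\in(0,1]$, define on $\mathbb R$
\[
q_k\triangleq\One_UK^kF,\qquad w_k(x)\triangleq\frac1d\int_0^dq_k(x+t)\,dt,\qquad w_k^-(x)\triangleq w_k(x-d).
\]
Since $q_k$ is nondecreasing, $w_k^-\le q_k\le w_k$. The function $w_k^-$ vanishes outside $U$. For $x\in U$ we have $\EV[w_k(x+\xi_1)]=w_{k+1}(x)$ and $\EV[w^-_k(x+\xi_1)]\ge w^-_{k+1}(x)$. If $q_k\le\ell_ke_\alpha$ for some numbers $\ell_k$, then the derivatives of $w_k$ and $w_k^-$ are bounded by $e^\alpha d^{-1}\ell_ke_\alpha$. By \eqref{eq:onestep} we therefore have, on $U$ and for $H\in\{P_U,K\}$,
\begin{equation}\label{eq:sandwich}
Hw_k\le w_{k+1}+Cd^{-1}\ell_ke_\beta\;\;\text{and}\;\;P_Uw_k^-\ge w_{k+1}^--Cd^{-1}\ell_ke_\beta .
\end{equation}
The constant does not depend on $L$, $F$ or $d$. We use \eqref{eq:sandwich} three times.

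First take $F=e_\beta$ and $d=1$. By \eqref{eq:rw} we may take $\ell_k=Ce^{-2\varepsilon L}c_k$. Let $J_n$ be the least number such that $H_1\cdots H_ne_\beta\le J_ne^{-2\varepsilon L}e_\alpha$ on $U$ for all $H_1,\ldots,H_n\in\{P_U,K\}$. Iterating the first inequality in \eqref{eq:sandwich} gives
\[
J_n\le Cc_n+Ce^{-2\varepsilon L}\sum_{k=0}^{n-1}c_kJ_{n-1-k}.
\]
For large $L$, induction yields $J_n\le2Cc_n$. That is, with a constant independent of $L$,
\begin{equation}\label{eq:mixed}
H_1\cdots H_ne_\beta\le Ce^{-2\varepsilon L}c_ne_\alpha\quad\text{on $U$.}
\end{equation}
Since $1\le e_\beta$ and $P_U^n1$ is nondecreasing, the upper bound in the lemma follows.

Next take $F=1$, $d=1$ and $\ell_k=Ce^{-\alpha L}c_k$. The second inequality in \eqref{eq:sandwich}, together with \eqref{eq:mixed}, gives
\[
P_U^n1(L+1)\ge w_n^-(L+1)-Ce^{-2\varepsilon L}c_n\ge K_0^n1(0)-Ce^{-2\varepsilon L}c_n .
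\]
By \eqref{eq:rw} this is at least $c_n/C$ once $L$ is large enough. This fixes $L_0$.

Finally take $F=P_U^mf$ with $f\in\CC_1$ and $m\ge1$, and let $d$ be arbitrary. By \eqref{eq:mixed} we may take $\ell_k=Cc_{k+m}$. Apply \eqref{eq:sandwich} $N\triangleq n-2m$ times, and then apply $P_U^m$. For $x\in U$ this gives
\begin{equation}\label{eq:middle}
P_U^mw_N^-(x)-\mathscr E\le P_U^nf(x)\le P_U^mw_N(x)+\mathscr E,
\end{equation}
where, by \eqref{eq:mixed} again,
\[
\mathscr E\le\frac{C(x)}d\sum_{k=0}^{N-1}c_{k+m}\,c_{n-1-k-m}\le\frac{C(x)}{d\sqrt m}\,c_n .
\]
Put $v=0$ on $(-\infty,0)$, and define
\[
\bar v(y)\triangleq\frac1d\int_0^dv(y+t-L)\,dt,\quad\bar v^-(y)\triangleq\bar v(y-d),\quad\mu^{(m)}(f)\triangleq\rho_*^{-m}\int P_U^mf(L+y)\,\mu(dy).
\]
For all but countably many starting points, the walk does not distinguish an open half-line from a closed one. So \eqref{eq:rw} applies to $K$ under the integral that defines $w_N$. By dominated convergence, with majorant $Ce_\alpha$,
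\[
c_n^{-1}P_U^mw_N(x)\to\rho_*^{-m}P_U^m\bar v(x)\,\mu^{(m)}(f)\quad\text{as $n\to+\infty$,}
\]
uniformly in $f\in\CC_1$. The same is true with $w_N^-$ and $\bar v^-$.

It remains to compare these two limits. Put $v_{m,d}\triangleq\rho_*^{-m}P_U^m\bar v^-$. Letting $N\to+\infty$ in the bound $K^NP_U^m1\le Cc_{N+m}e_\alpha$ shows that $\mu^{(m)}(1)\le C$. The left inequality in \eqref{eq:middle} shows that $v_{m,d}(x)\mu^{(m)}(1)\le C(x)(1+1/(d\sqrt m))$. Since $\bar v/\bar v^-\to e^{\gamma d}$ at infinity, we have $\bar v-\bar v^-\le Cd\,\bar v^-+C(d)$. Lastly, $\rho_*^{-m}P_U^m1(x)\le C(x)b_m$. Altogether,
\[
\limsup_{n\to+\infty}\big\|c_n^{-1}P_U^n(x,\cdot)-v_{m,d}(x)\mu^{(m)}\big\|\le C(x)\Big(d+\frac1{d\sqrt m}+C(d)\,b_m\Big).
\]
Let $m\to+\infty$ and then $d\to0$. We see that $c_n^{-1}P_U^n(x,\cdot)$ is a Cauchy sequence. Its limit $\Pi(x,\cdot)$ inherits from the approximants the identity $\Pi(x,f)\Pi(x',1)=\Pi(x,1)\Pi(x',f)$. Taking $x'=L+1$ gives the product form. For $x\notin U$, condition on the first step and use \eqref{eq:mixed} and dominated convergence.
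\end{proof}

For the rest of this section fix $z>\max\{a,L_0\}$. The lower bound in Lemma~\ref{lem:high} and (K2) imply that $\rho\ge\rho_*$, while the upper bound gives $g_n\le Cc_n$. The next lemma shows that an upper bound of order $c_n$ already forces convergence.

\begin{lemma}\label{lem:transfer}
Let $H=P$ or $H=T$, and suppose that $H^nf(x)\le C(x)c_n$ for all $x$, $n$ and $f\in\CC_1$. Then $H^nf(x)/c_n$ converges, uniformly in $f\in\CC_1$, to the product of a function of $x$ and a functional of $f$.
\end{lemma}

\begin{proof}
Let $U\triangleq(z,+\infty)$ and $\Delta\triangleq H-P_U$. For $f\in\CC$,
\[
(P-P_U)f=P\big(f\wedge f(z)\big)-f(z)\,P\One_U .
\]
So in both cases $\Delta f$ is the difference of two members of $\CC$ bounded by $2f(z)$, and it depends only on the restriction of $f$ to $[0,z]$. The formal series $G\triangleq\sum s^nH^n$ and $G_U\triangleq\sum s^nP_U^n$ satisfy $G=(\mathrm{Id}+sG\Delta)G_U=G_U(\mathrm{Id}+s\Delta G)$. Multiplying these two expressions and comparing coefficients, we find
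\begin{equation}\label{eq:square}
(n+1)H^n=\sum_{i+k+j=n}(k+1)\,\mathsf A_iP_U^k\,\mathsf B_j,
\end{equation}
where $\mathsf A_0=\mathsf B_0=\mathrm{Id}$, $\mathsf A_i=H^{i-1}\Delta$ and $\mathsf B_j=\Delta H^{j-1}$. The stated property of $\Delta$, the hypothesis and Lemma~\ref{lem:high} give $|\mathsf A_iP_U^k\mathsf B_jf(x)|\le C(x)c_ic_kc_j$ for $f\in\CC_1$.

Divide \eqref{eq:square} by $(n+1)c_n$. The term with indices $(i,k,j)$ is then at most
\[
C(x)\,b_ib_j\sqrt{(n+1)/(k+1)}
\]
in absolute value. The terms with $k<n/2$ add up to $O(n^{-1/2})$, and the others are dominated by $C(x)b_ib_j$. For $i\ge1$, $\mathsf A_i(x,\cdot)$ is a finite signed measure on $[0,z]$, and on that interval the convergence in Lemma~\ref{lem:high} is bounded. So each term converges uniformly in $f$, and
\[
c_n^{-1}H^nf(x)\to\Big(\sum_{i\ge0}\rho_*^{-i}\mathsf A_iv_U(x)\Big)\Big(\sum_{j\ge0}\rho_*^{-j}\mu_U(\mathsf B_jf)\Big).\qedhere
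\]
\end{proof}

The series just obtained have terms of both signs, so positivity of the limit needs its own argument. Put
\[
V_0\triangleq\sum_{i\ge0}\rho^{-i}T^i\psi .
\]
This function is nondecreasing, and it is finite by \eqref{eq:Gamma}. Summing the identities $PT^i\psi=T^{i+1}\psi+r_{i+1}\psi$ gives
\begin{equation}\label{eq:super}
PV_0=\rho V_0-\rho(1-\Phi)\psi\le\rho V_0 .
\end{equation}

\begin{lemma}\label{lem:pos}
If $\rho=\rho_*$, then $V_0$ is unbounded, and $r_n/c_n$ has a finite positive limit.
\end{lemma}

\begin{proof}
By (K3), $P(x,[y,+\infty))\to1$ as $x\to+\infty$, for each $y$. If $V_0$ were bounded, \eqref{eq:super} would give $V_0(+\infty)\le\rho_*V_0(+\infty)$. This is impossible because $V_0(a)>0$ and $\rho_*<1$.

By Lemmas~\ref{lem:dom}(ii) and~\ref{lem:transfer}, $T^nf(a)/c_n$ has a finite limit for every $f\in\CC$. We claim that the limit is positive when $f=\One_U$ and $U$ is a half-line with endpoint $L\ge z$. Suppose it is not. Then $k_n\triangleq T^n\One_U(L+1)=o(c_n)$ by \eqref{eq:key}. Alongside the chain \eqref{eq:dual}, consider
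\[
\widetilde U_0\triangleq U,\qquad\widetilde U_{n+1}\triangleq U\cap\{P\One_{\widetilde U_n}>\omega_{n+1}\}.
\]
Then $\Pr(L+1\in\widetilde U_n)=P_U^n1(L+1)$. Let $\tilde u_n\triangleq\Pr(\widetilde U_n=U)$, so that $\tilde u_n\le Cc_n$. Let $\tilde r_n$ be the probability that the first return to the state $U$ occurs at time $n$.

Since $a\notin U$ and half-lines are totally ordered by inclusion, $\widetilde U_n=U_n$ before the first return, and $\widetilde U_n\subset U_n$ at that return. Hence $\tilde r_n\le k_n$. Differentiating the renewal equation for the generating functions gives
\[
n\tilde u_n=\sum_{i+j+l=n}\tilde u_i\,j\tilde r_j\,\tilde u_l,
\]
and so $\tilde u_n=o(c_n)$. A decomposition at the last return and \eqref{eq:conv} now give $P_U^n1(L+1)\le\sum_j\tilde u_jk_{n-j}=o(c_n)$. This contradicts Lemma~\ref{lem:high}, and the claim follows.

As $V_0$ is unbounded, some $T^i\psi$ is not constant on $[z,+\infty)$. For $t$ in an interval of positive length, $\{T^i\psi>t\}$ is then a half-line with endpoint at least $z$. Fatou's lemma, applied to $r_{n+i+1}=\int_0^\infty T^n\One_{\{T^i\psi>t\}}(a)\,dt$, shows that $\lim r_n/c_n>0$.
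\end{proof}

The three regimes can now be read off from the renewal equation.

\begin{theorem}\label{thm:general}
Let $P$ satisfy {\rm(K1)--(K3)}. Then $\rho\ge\rho_*$. Put
\[
\theta\triangleq
\begin{cases}
0,&\text{if $\rho>\rho_*$;}\\
1/2,&\text{if $\rho=\rho_*$ and $\Phi=1$;}\\
3/2,&\text{if $\rho=\rho_*$ and $\Phi<1$.}
\end{cases}
\]
There are a probability measure $\nu$ with $\nu P=\rho\nu$ and a finite function $V$, positive wherever $P1>0$, such that
\begin{equation}\label{eq:general}
\big\|n^\theta\rho^{-n}P^n(x,\cdot)-V(x)\nu\big\|\to0,\qquad x\in E.
\end{equation}
If $\theta=0$, the convergence is geometric. If $\theta\le1/2$, then $\Phi=1$ and $\nu(f)=h(f)/h(1)$ for $f\in\CC$, and $\nu$ charges every half-line.
\end{theorem}

\begin{proof}
Let $\theta=0$. By Lemma~\ref{lem:dom}(i), the series $\sum r_ns^n$ has radius of convergence greater than $1/\rho$. If $\Phi<1$, then so would $\sum u_ns^n$, which is false. So $\Phi=1$. Since $r_1>0$, the only zero of $1-\sum r_ns^n$ in the disk $|s|\le1/\rho$ is the simple zero $1/\rho$. Hence $\rho^{-n}u_n$ converges geometrically to a positive limit. By \eqref{eq:ren2} and Lemma~\ref{lem:dom}(i), $\rho^{-n}P^nf(x)$ converges geometrically, uniformly in $f\in\CC_1$, to a positive constant times $V_0(x)h(f)$.

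Let $\theta=1/2$. Lemma~\ref{lem:pos} allows us to insert \eqref{eq:srt} into \eqref{eq:ren2}. Multiply that equation by $n^{1/2}\rho^{-n}$ and use Lemma~\ref{lem:dom}(ii). The first term, together with the terms with $j<n/2$, contributes $O(n^{-1/2})$. The others are dominated by $C(x)b_ib_k$. The limit is again uniform in $f$ and is a positive constant times $V_0(x)h(f)$.

Let $\theta=3/2$. Now \eqref{eq:srt}, \eqref{eq:ren2} and Lemma~\ref{lem:dom}(ii) give $P^nf(x)\le C(x)c_n$, so Lemma~\ref{lem:transfer} applies to $P$. The limit for $f=1$ is positive wherever $P1>0$, because $P^n1\ge u_{n-1}\psi\ge\delta r_{n-1}P1$ for $n\ge2$.

In each case the limit is a finite positive measure by completeness, and it has product form. This is \eqref{eq:general}. Applying it to $f$ and to $Pf$ gives $\nu P=\rho\nu$. Finally, $h(\One_{[x,+\infty)})>0$ for every $x$ by \eqref{eq:key} and (K2).
\end{proof}

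\section{The critical level and the quasi-stationary distribution formulae}
\label{sec:critical}

We return to the processes \eqref{eq:disc} and \eqref{eq:cont}, under assumptions \eqref{eq:A1} and \eqref{eq:A2}. Put
\[
I_t\triangleq\inf_{s\le t}X_s\;\;\text{and}\;\;P_Af(x)\triangleq\EV_x[f(X_1);\,I_1\ge A],\qquad x\ge A.
\]
The notions of the previous sections are carried over to $[A,+\infty)$ by the map $x\mapsto\log(x/A)$. Note that $\xi_1$ takes values of both signs, by \eqref{eq:A1}.

\begin{lemma}\label{lem:verify}
From every $x>A$, the kernel $P_A$ exceeds any given level with positive probability in finitely many steps. If $a>A$ and $\Pr(\xi_1\ge\log(a/A))\ge\delta>0$, then $P_A$ satisfies {\rm(K1)--(K3)} with these $a$ and $\delta$.
\end{lemma}

\begin{proof}
For every $\epsilon>0$ we have $\Pr(\xi_1>0,\ \inf_{t\le1}\xi_t\ge-\epsilon)>0$. This is obvious in discrete time. In continuous time, the events $\{\xi_{1/N}>0\}$ and $\{\inf_{t\le1/N}\xi_t\ge-\epsilon\}$ have positive probability for large $N$. They are positively correlated, by Harris's inequality applied to the increments on finer and finer grids, and one concatenates $N$ such pieces. Since $X_t\ge e^{\xi_t}x$, the first assertion follows, and with it (K2).

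For (K3), the quantity $\EV\big|(X_1/x)^p\One_{\{I_1\ge A\}}-e^{p\xi_1}\big|$ is at most
\[
\EV\big[(e^{\xi_1}+D_1/x)^p-e^{p\xi_1}\big]+\EV\Big[e^{p\xi_1};\ \inf_{t\le1}e^{\xi_t}<A/x\Big].
\]
The first term is $O(x^{-\min\{1,p\}})$. The second is at most $(A/x)^p\max\{1,\EV[e^{p\xi_1}]\}$, by the strong Markov property at the first time when $e^{\xi_t}<A/x$.

In discrete time, (K1) holds with $\psi\equiv\delta$, because $P_Af\ge\delta f(a)$ for $f\in\CC$. In continuous time, let $N$ be a power of two. Let $F_1,F_2,\ldots$ be independent copies of the map $x\mapsto e^{\xi_{1/N}}x+D_{1/N}$, and let $Hf(x)\triangleq\EV[f(F_1(x));\,F_1(x)\ge A]$. Define $Y_0^y\triangleq y$ and $Y_n^y\triangleq\max\{A,F_n^{-1}(Y_{n-1}^y)\}$. By induction,
\begin{equation}\label{eq:siegmund}
H^n\One_{[y,+\infty)}(x)=\Pr(Y_n^y\le x),\qquad x,y\ge A.
\end{equation}
Let $\sigma$ be the first $n$ with $Y_n^a=A$. Then $\Pr(\sigma\le N)\ge\Pr(F_1\circ\cdots\circ F_N(A)\ge a)\ge\delta$, and
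\[
\psi_N(x)\triangleq\Pr(\sigma\le N,\ Y_N^a\le x)=\sum_{j\le N}\Pr(\sigma=j)\,H^{N-j}1(x)\ge\delta P_A1(x).
\]
For $y\le a$, monotonicity gives $Y_N^y=Y_N^a$ on $\{\sigma\le N\}$. Hence $H^N\One_{[y,+\infty)}-\psi_N\in\CC$. As $N\to+\infty$, we have $H^Nf\to P_Af$ pointwise because the paths are right continuous. By Helly's theorem, $\psi_N\to\psi$ pointwise along a subsequence. Thus $P_A\One_U-\psi\in\CC$ for every closed half-line $U$ containing $a$. A monotone limit extends this to open half-lines containing $a$, and mixing over half-lines gives (K1).
\end{proof}

Theorem~\ref{thm:general} therefore applies at every level. Write $\rho_A$, $\theta_A$, $V_A$ and $\nu_A$ for the objects it provides. By \eqref{eq:general} they do not depend on the choice of $a$ and $\psi$, and $\rho_A$ is nonincreasing in $A$. Define
\[
\lambda_A\triangleq-\log\rho_A\;\;\text{and}\;\;A^{*}\triangleq\sup\{A>0\colon\rho_A>\rho_*\}.
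\]

\begin{lemma}\label{lem:cont}
The function $A\mapsto\rho_A$ is continuous and tends to $1$ as $A\to0$. Moreover, $0<A^{*}<+\infty$ and $\theta_{A^{*}}=1/2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:high} to the kernel of level $1$ and to $U=[A,+\infty)$. It shows that $\Pr_x(I_n\ge A)=O(c_n)$ when $A$ is large. So $A^{*}<+\infty$.

For $x>A$, the numbers $p_n(A)\triangleq\Pr_x(X_n\ge x,\ I_n\ge A)$ are supermultiplicative. Hence $\rho_A\ge p_n(A)^{1/n}$ for all $n$. As $A\to0$, we have $p_n(A)\to\Pr_x(X_n\ge x)\ge\Pr(D_1\ge x)$, which is positive for small $x$. Therefore $\rho_A\to1$, and $A^{*}>0$.

Right continuity needs proof only at levels $A$ with $\rho_A>\rho_*$. There $p_n(A)^{1/n}\to\rho_A$, because $\nu_A$ charges $[x,+\infty)$. Along each realization of the noise, $I_n$ is strictly increasing in the starting point. So the events $\{I_n=A\}$ corresponding to different starting points are disjoint, and we can choose $x>A$ with $\Pr_x(I_n=A)=0$ for all $n$. Then $p_n(A+)=p_n(A)$, whence $\rho_{A+}\ge\sup_np_n(A)^{1/n}=\rho_A$. In particular, $\rho_{A^{*}}=\rho_*$.

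Left continuity needs proof only at levels $A_0\le A^{*}$. Choose $\epsilon>0$ with $\delta\triangleq\Pr(\xi_1\ge2\epsilon)>0$, and put $a\triangleq A_0e^\epsilon$. Lemma~\ref{lem:verify} applies with this $a$ and this $\delta$ to all $A\in[A_0e^{-\epsilon},A_0]$. Choose $z>a$ so large that Lemma~\ref{lem:high} applies to $(z,+\infty)$ at the lowest of these levels. The kernels $P_A$ decrease with $A$, and $\rho_A\ge\rho_*$. Hence the constants $C_0$ and $\Gamma$ of Lemma~\ref{lem:dom}(ii) are bounded uniformly over these levels.

For $A\in[A_0e^{-\epsilon},A_0)$ we have $\Phi=1$. Thus $(\rho_A^{-n}r_n)$ is a probability distribution, and its tails $\bar r_n\triangleq\sum_{k>n}\rho_A^{-k}r_k$ are at most $C(n+1)^{-1/2}$, uniformly in $A$. Summing the identities $\sum_{j\le n}\rho_A^{-j}u_j\,\bar r_{n-j}=1$ over $n\le N$, we get
\[
\sum_{n=0}^N\rho_A^{-n}\,\Pr_a(I_n\ge A)\ge\sum_{n=0}^N\rho_A^{-n}u_n\ge\frac{\sqrt N}{C}.
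\]
Let $A\uparrow A_0$ and then $N\to+\infty$. The series $\sum_n\rho_{A_0-}^{-n}\Pr_a(I_n\ge A_0)$ diverges. In view of \eqref{eq:general}, this forces $\rho_{A_0-}=\rho_{A_0}$ and $\theta_{A_0}\ne3/2$. The choice $A_0=A^{*}$ gives $\theta_{A^{*}}=1/2$.
\end{proof}

We must still exclude a whole interval of critical levels. Without a density it is not clear that raising the level has any effect on the surviving paths. The argument uses scaling: lowering the level is the same as enlarging the additive term.

\begin{lemma}\label{lem:unique}
If $A>A^{*}$, then $\theta_A=3/2$.
\end{lemma}

\begin{proof}
We know that $\rho_A=\rho_*$. Suppose that $\theta_A=1/2$, and write $A=(1+\vartheta)A^{*}$. Let $V_0$ be the function of Lemma~\ref{lem:pos} at level $A^{*}$, and put $W(x)\triangleq V_0(x/(1+\vartheta))$ for $x\ge A$. This function is finite, nondecreasing and unbounded. If $X$ starts at $x$, then the process started at $x/(1+\vartheta)$ equals $(X_t+\vartheta D_t)/(1+\vartheta)$. It stays above $A^{*}$ as long as $X$ stays above $A$. So \eqref{eq:super} gives
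\[
\EV_x[W(X_k+\vartheta D_k);\,I_k\ge A]\le\rho_*^kW(x),\qquad k\ge1 .
\]
Fix integers $k,l\ge1$, put $W_l\triangleq W\wedge l$, and define
\[
\chi(x)\triangleq\EV_x[W_l(X_k+\vartheta D_k)-W_l(X_k);\,I_k\ge A]\ge0 .
\]
Then $P_A^kW+\chi\le\rho_*^kW$, and iteration gives $\sum_j\rho_*^{-jk}P_A^{jk}\chi\le\rho_*^kW<+\infty$. On the other hand, $\chi$ is the difference of two members of $\CC$, so $\sqrt n\,\rho_*^{-n}P_A^n\chi(x)\to V_A(x)\nu_A(\chi)$. It follows that $\nu_A(\chi)=0$ for all $k$ and $l$. Since $\nu_A$ charges $(A,+\infty)$, there is an $x>A$ such that, $\Pr_x$-almost surely,
\begin{equation}\label{eq:flat}
W(X_k+\vartheta D_k)=W(X_k)\;\;\text{on $\{I_k\ge A\}$, for all $k$.}
\end{equation}

The ratio $D_k/X_k$ is nondecreasing in $k$, because $e^{-\xi_k}D_k$ is. Let the process climb high enough and then make a step with a positive additive term. This produces $k_0$ and $\epsilon>0$ such that the event $\{I_{k_0}\ge A,\ X_{k_0}>A,\ \vartheta D_{k_0}\ge\epsilon X_{k_0}\}$ has positive probability.

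Call $y\ge A$ \emph{flat} if, $\Pr_y$-almost surely, $W((1+\epsilon)X_k)=W(X_k)$ on $\{I_k\ge A\}$ for all $k\ge0$. In particular, $W$ is constant on $[y,(1+\epsilon)y]$ when $y$ is flat. By \eqref{eq:flat} and the Markov property, there is a flat point greater than $A$. From a flat point, almost every surviving position at an integer time is flat. So there are arbitrarily large flat points.

Since $\xi_1$ is nonlattice and takes both signs, the union of the supports of $\xi_1,\xi_2,\ldots$ is dense in $\mathbb R$; see \cite[Section~V.4a]{Feller}. Hence, for some $m$ and $C$, the event
\[
\Big\{1+\epsilon/3<e^{\xi_m}<1+\epsilon/2,\;\;D_m\le C,\;\;\inf_{t\le m}\xi_t\ge-C\Big\}
\]
has positive probability. For every sufficiently large flat $y$ there is thus another flat point in $[(1+\epsilon/3)y,(1+\epsilon)y]$. Repeating this step shows that $W$ is eventually constant, which is a contradiction.
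\end{proof}

In continuous time, we still have to pass from integer times to real ones. Put $P^{(s)}f(x)\triangleq\EV_x[f(X_s);\,I_s\ge A]$. Assumptions \eqref{eq:A1} and \eqref{eq:A2} remain true when the unit of time is $1/N$. For the moment of $D_{1/N}$, this follows from $D_1\ge e^{\xi_1-\xi_{1/N}}D_{1/N}$, where the two factors are independent. Theorem~\ref{thm:general}, applied to $P^{(1/N)}$, must produce the same limit law. Hence $\nu_AP^{(s)}=\rho_A^s\nu_A$ for rational $s$. The identity extends to all $s$: for the total mass by monotonicity, and then for bounded continuous functions by right continuity of the paths.

Now $P^{(n+s)}f=P_A^n(P^{(s)}f)$, and $P^{(s)}$ maps $\CC_1$ into itself. So \eqref{eq:general} holds along real times. The event $\{I_t\ge A\}$ may then be replaced by $\{S_A>t\}$, because $\{I_{t'}\ge A\}\subset\{S_A>t\}\subset\{I_t\ge A\}$ whenever $t'>t$.

In discrete time the answer can be made explicit. Here (K1) and (K2) also hold with $a=A$ and $\psi=P_A1$. For this choice, $T1=0$ and $u_n=\Pr_A(S_A>n)$. Consider the maps composed in reverse order, and their passage times:
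\[
Z_n\triangleq F_1\circ\cdots\circ F_n(A)=\sum_{k=1}^nM_1\cdots M_{k-1}\zeta_k+M_1\cdots M_nA,\qquad\sigma_y\triangleq\inf\{n\ge1\colon Z_n\ge y\}.
\]
The time $\sigma_y$ is the first $n\ge1$ at which the dual chain $Y^y$ of \eqref{eq:siegmund}, now built from the maps in \eqref{eq:disc}, equals $A$. Since $T1=0$, and $T\One_{[y,+\infty)}=P_A\One_{[y,+\infty)}$ for $y>A$, we obtain
\[
r_n=\Pr(\sigma_A=n)\;\;\text{and}\;\;T^n\One_{[y,+\infty)}(A)=\Pr(\sigma_y=n),\qquad y>A.
\]
In terms of the transform
\begin{equation}\label{eq:Psi}
\Psi_A(y,\lambda)\triangleq\EV\big[e^{\lambda\sigma_y};\,\sigma_y<+\infty\big]\in(0,+\infty],
\end{equation}
this reads $\Phi=\Psi_A(A,\lambda_A)$ and $h(\One_{[y,+\infty)})=\Psi_A(y,\lambda_A)$, while $h(1)=1$. For $A\le A^{*}$, Theorem~\ref{thm:general} now identifies $\nu_A$. For $A>A^{*}$, let $r\triangleq\lim r_n/c_n>0$ and $\ell\triangleq\lim\Pr(\sigma_y=n)/c_n$; these limits exist by Lemmas~\ref{lem:transfer} and~\ref{lem:pos}. Then \eqref{eq:ren1}, \eqref{eq:conv} and \eqref{eq:srt} give
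\[
\nu_A([y,+\infty))=\lim_{n\to+\infty}\frac{P_A^n\One_{[y,+\infty)}(A)}{u_n}=h(\One_{[y,+\infty)})+(1-\Phi)\,\frac{\ell}{r}.
\]

Together with Theorem~\ref{thm:general} and Lemmas~\ref{lem:verify}--\ref{lem:unique}, these arguments establish our two main results.

\begin{theorem}\label{thm:main}
Let $X$ be given by \eqref{eq:disc} or \eqref{eq:cont}, and assume \eqref{eq:A1} and \eqref{eq:A2}. There are a level $A^{*}\in(0,+\infty)$ and a continuous nondecreasing function $A\mapsto\lambda_A$, with
\[
\lambda_{0+}=0,\qquad\lambda_A<\lambda^{*}\;\text{ for $A<A^{*}$,}\qquad\lambda_A=\lambda^{*}\;\text{ for $A\ge A^{*}$,}
\]
such that \eqref{eq:three} holds for all $x>A>0$, with $0<V_A(x)<+\infty$. For every $A>0$ the limit \eqref{eq:QSD} exists uniformly in $y$ and does not depend on $x>A$. It is the distribution function of a probability measure $\nu_A$ on $[A,+\infty)$, and
\[
\Pr_{\nu_A}(X_t\in\cdot\,,\ S_A>t)=e^{-\lambda_At}\,\nu_A(\cdot)\quad\text{for all $t$.}
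\]
If $A<A^{*}$, the error in \eqref{eq:QSD} and the relative error in \eqref{eq:three} decay exponentially.
\end{theorem}

\begin{theorem}\label{thm:formulae}
Let $X$ be given by \eqref{eq:disc}, assume \eqref{eq:A1} and \eqref{eq:A2}, and let $\Psi_A$ be as in \eqref{eq:Psi}. Then $A^{*}$ is the only solution $A>0$ of the equation
\[
\Psi_A(A,\lambda^{*})=1.
\]
If $A\le A^{*}$, then $\lambda_A$ is the only solution $\lambda$ of $\Psi_A(A,\lambda)=1$, and
\begin{equation}\label{eq:ans1}
1-Q_A(y-)=\Psi_A(y,\lambda_A),\qquad y\ge A.
\end{equation}
If $A>A^{*}$, then $\Psi_A(A,\lambda^{*})<1$, and
\begin{equation}\label{eq:ans2}
1-Q_A(y-)=\Psi_A(y,\lambda^{*})+\big(1-\Psi_A(A,\lambda^{*})\big)\lim_{n\to+\infty}\frac{\Pr(\sigma_y=n)}{\Pr(\sigma_A=n)},\qquad y\ge A.
\end{equation}
\end{theorem}

Formulae \eqref{eq:ans1} and \eqref{eq:ans2} are the counterparts of the one-term and two-term expressions in \cite[Theorems~3.2 and~3.3]{PMS}. The value $\lambda_A=0$ is allowed: if $\zeta_1\ge A$ almost surely, for example, there is no killing and $\nu_A$ is the stationary law.

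Three examples show the scope of the results. For the Shiryaev martingale, $\EV[e^{s\xi_1}]=e^{s(s-1)/2}$ and $\EV[D_1]=1$. So $\gamma=1/2$, we may take $p=1$, and $\lambda^{*}=1/8$. The level $A^{*}$ of Theorem~\ref{thm:main} is then the number $1.2658\ldots$ computed in \cite{PMS}, and the survival probability at that level is of order $t^{-1/2}e^{-t/8}$.

For the discrete-time Shiryaev--Roberts statistic, let $M_n=\zeta_n$ be the likelihood ratio of two distinct equivalent laws, with the observations drawn from the pre-change law. The strictly convex function $s\mapsto\EV[M_1^s]$ equals $1$ at $s=0$ and at $s=1$. Hence the moment conditions hold automatically, with $p=1$. Theorems~\ref{thm:main} and~\ref{thm:formulae} apply as soon as $\log M_1$ is nonlattice, and $\lambda^{*}=-\log\min_{0\le s\le1}\EV[M_1^s]$ is the Chernoff information of the two laws.

Theorem~\ref{thm:general} is not confined to affine maps. Take a branching process with immigration in an independent, identically distributed environment, killed below an integer level $A\ge1$. As in \cite{LVZ}, it may also be killed when a generation leaves no offspring. Suppose that the offspring and immigration numbers have finite second moments after averaging over the environment. Suppose also that the logarithm $\xi_1$ of the conditional mean offspring number is finite and satisfies \eqref{eq:A1} with $p=2$. Extend the kernel to real $x\ge A$ by starting from $\lfloor x\rfloor$ individuals. It is monotone, so (K1) holds with $a=A$. The population can at least double in one step, which gives (K2). If $X_1$ is set to $0$ on killing, then $X_1/x-e^{\xi_1}$ has $L^2$-norm $O(x^{-1/2})$, and the Cauchy--Schwarz inequality gives (K3). For a fixed initial population, the survival probability in the borderline regime is therefore asymptotic to a positive multiple of $n^{-1/2}\rho_*^n$, and the conditioned law converges in all three regimes.

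We close with two limitations. The nonlattice assumption cannot simply be dropped from Theorem~\ref{thm:general}: for a simple random walk with negative drift, the conditioned law alternates between even and odd sites. Also, our results concern the quasi-stationary distribution reached from a fixed starting point. The Shiryaev martingale has a continuum of others \cite{PMS}, and we have not classified their analogues here.

\end{document}
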